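# TIME VERSUS WORK IN MONOTONE ASYNCHRONOUS ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas and Tsitsiklis showed that a monotone iteration $x:=f(x)$, suitably initialized, converges fastest when all of its $p$ components are updated at every step. We ask whether some execution of the same iteration is nearly that fast and also uses nearly the fewest updates. In general there is none. For monotone homogeneous mappings with $0<f(\mathbf 1)<\mathbf 1$, the worst-case factor that must be lost in time or in work, as the tolerance tends to zero, is exactly $(1+\sqrt p)/2$. Our main result is that a polynomial loss occurs for linear iterations even if the error is only to be halved. For an explicit circulant stochastic matrix, any discount factor close enough to 1, and any tolerance at most $1/2$, every execution loses a factor $\Omega(p^{1/5})$. Up to logarithmic factors, the same holds for a family of two-colorable matrices with at most two nonzero entries per row.

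**Keywords:** Asynchronous algorithms, Jacobi and Gauss–Seidel methods, nonnegative matrices, lower bounds.

## 1. INTRODUCTION

Consider a monotone iteration $x:=f(x)$ with $p$ scalar components, run on a system that can update any set of components in one time unit. An execution has two costs: its duration $T$ and its *work* $W$, the total number of component updates.

The known comparisons of these costs favor different methods. By the Stein–Rosenberg theorem [V], a Gauss–Seidel sweep for a convergent nonnegative matrix is asymptotically at least as effective as a Jacobi step, which takes the same work. Bertsekas and Tsitsiklis [BT, Props. 3.1 and 3.2], extending [SW] and [T], proved that more updates and shorter delays can only reduce the time. Thus the Jacobi method is the fastest execution, and they recommend updating as often as possible. Their comparison charges nothing for an update. One would like to improve it by discarding most of the unnecessary updates while keeping most of the speed.

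Let $T^*$ be the least time, and $W^*$ the least work, with which the error can be reduced by a factor $\epsilon$. We study the *overhead*
$$\Pi(f,\epsilon)=\min\,\max\{T/T^*,\ W/W^*\},\tag{1.1}$$
where the minimum is over all executions that achieve this reduction. An execution need not be periodic, and it may be chosen with full knowledge of $f$. We prove the following.

(a) For monotone homogeneous mappings with $0<f(\mathbf 1)<\mathbf 1$, the largest limiting overhead as $\epsilon\to0$ is exactly $(1+\sqrt p)/2$.

(b) For an explicit stochastic matrix $P$, the iteration $x:=\alpha Px$ has overhead $\Omega(p^{1/5})$, uniformly in $\epsilon\le1/2$ and $\exp(-p^{-2/5})\le\alpha<1$. For each $\gamma\in(0,1/2]$, a matrix of the same family has the property that work $O(W^*)$ forces time $\Omega(p^{1-\gamma}T^*)$, again for $\epsilon\le 1/2$ and $\alpha$ near 1. No such slowdown can exceed $p$.

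(c) The overhead bound in (b) holds, up to logarithmic factors, for a family of matrices that have at most two nonzero entries per row and admit a red–black ordering.

The proof of (a) is short, and most of the paper is devoted to (b). The bounds concern executions of the given iteration. They do not cover overrelaxation, Krylov methods, or direct solvers. We do not claim that the exponent $1/5$ is optimal.

For a large class of grid stencils, Adams and Jordan [AJ] showed that a highly parallel multicolor ordering converges as fast as the natural serial ordering. Ordering heuristics and parallel execution for Markov chain problems are studied in [GV]. A conflict between parallel orderings and convergence was observed experimentally, for preconditioners, in [DM]. Lower bounds for arbitrary update sequences are known for shortest path and semiring relaxation [E], [F], and for diffusion and averaging [FPR], [ANP]; entropy is among the tools of [FPR]. Those results bound the work alone. In our examples each cost can be made small separately, and we know of no earlier result showing that the two cannot be made small together.

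Our matrices have dependencies at all length scales, an idea familiar from depth-robust graphs [EGS]. Their analysis uses the extension method for fractional powers [CS], in the semigroup form of [ST]. The new step is a differential inequality for a relative entropy along this extension.

**Outline of the paper.**

Section 2 gives the model and the elementary upper bounds. Section 3 completes the proof of (a). Section 4 proves (b) by means of an inequality between $T$ and $W$ that is tight, up to constants, at both the Jacobi and the Gauss–Seidel end. Section 5 proves (c).

## 2. THE MODEL AND BASIC UPPER BOUNDS.

Throughout, $p\ge2$, $0<\epsilon<1$, and vector inequalities are componentwise. We write $\mathbf 1$ for the vector of ones and $\langle v\rangle$ for the mean of the components of $v$. The fixed point is placed at the origin, so $x$ stands for the error.

**Assumption 2.1.** The mapping $f:\Re_+^p\mapsto\Re_+^p$ is monotone, satisfies $f(sx)=sf(x)$ for $s\ge0$, and satisfies $0<f_i(\mathbf 1)<1$ for all $i$.

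An *execution* consists of sets $U(0),\ldots,U(T-1)\subset\{1,\ldots,p\}$ and integers $0\le\tau^i_j(t)\le t$. It starts at $x(0)=\mathbf 1$ and sets
$$x_i(t+1)=f_i\big(x_1(\tau^i_1(t)),\ldots,x_p(\tau^i_p(t))\big),\qquad i\in U(t),$$
leaving the other components unchanged. Its work is $W=\sum_t|U(t)|$. It *reaches* $\epsilon$ if $x(T)\le\epsilon\mathbf 1$. For a nonnegative matrix, this means exactly that every initial error is reduced by the factor $\epsilon$ in the maximum norm.

The following is a variant of [BT, Prop. 3.2], with essentially the same proof.

**Lemma 2.1.** Replacing every $\tau_j^i(t)$ by $t$ does not increase any $x(t)$. Moreover, $x(t)\ge f^t(\mathbf 1)$.

**Proof.** Let $y(t)$ be the iterates without delays. If $f(y(t))\le y(t)$, then $f(y(t))\le y(t+1)\le y(t)$, and hence $f(y(t+1))\le y(t+1)$. By induction, $y(t)$ is nonincreasing and $y(t)\ge f^t(\mathbf 1)$. A second induction gives $x(t)\ge y(t)$, because $x_j(\tau)\ge y_j(\tau)\ge y_j(t)$ for $\tau\le t$. **Q.E.D.**

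We may therefore consider only executions without delays, and the Jacobi method attains $T^*$. Deleting idle steps gives $T\le W$, so $T^*\le W^*\le pT^*$.

**Proposition 2.1.** Under Assumption 2.1, we have $\Pi(f,\epsilon)\le\sqrt p$ and
$$\limsup_{\epsilon\to0}\Pi(f,\epsilon)\le(1+\sqrt p)/2.$$

**Proof.** The Jacobi method shows that $\Pi\le pT^*/W^*$. An execution of least work shows that $\Pi\le W^*/T^*$. Multiplying these gives the first bound.

Concatenating executions that reach $\epsilon$ and $\epsilon'$ gives one that reaches $\epsilon\epsilon'$. Thus $T^*$ and $W^*$ are nondecreasing subadditive functions of $\log(1/\epsilon)$, and their ratios to $\log(1/\epsilon)$ converge. The limits are positive, by Lemma 2.1 and the positivity of $f(\mathbf 1)$. Hence $W^*/T^*$ tends to some $m\in[1,p]$.

Use the Jacobi method to reach $\epsilon^s$, and follow it with an execution of least work for $\epsilon^{1-s}$. The limiting time and work ratios are at most $s+(1-s)m$ and $sp/m+1-s$. For $s=(m-1)/(m+p/m-2)$, both equal
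$$\frac{p-1}{m+p/m-2}\le\frac{p-1}{2\sqrt p-2}=\frac{1+\sqrt p}{2}.$$
**Q.E.D.**

Each example below has a parameter $\alpha\in(0,1)$, and we always write
$$\Lambda=\frac{\log(1/\epsilon)}{\log(1/\alpha)}.$$

## 3. TIME VERSUS WORK: THE ASYMPTOTIC WORST CASE.

Let $k=1+\sqrt p$. Let $c_{ij}=1$ for $j<i$, and $c_{ij}=k$ for $j\ge i$. Consider the dynamic programming mapping
$$f_i(x)=\max_j\ \alpha^{c_{ij}}x_j.\tag{3.1}$$

**Proposition 3.1.** For the mapping (3.1), every execution that reaches $\epsilon$ satisfies
$$W+(k-1)T\ge p\Lambda.\tag{3.2}$$
Consequently $\Pi(f,\epsilon)\ge k\Lambda/(2\Lambda+3k)$, and $\Pi(f,\epsilon)\to(1+\sqrt p)/2$ as $\epsilon\to0$.

**Proof.** Write $x_i=\alpha^{z_i}$. An update replaces $z_i$ by $\min_j(c_{ij}+z_j)$. At a given step, put
$$b_0=k-1+\min_jz_j,\qquad b_i=\min\{b_0,z_1,\ldots,z_i\}.$$
The sequence $b_i$ is nonincreasing, and $b_0-b_p=k-1$. An updated component has old value at least $b_i$ and new value at most $1+b_{i-1}$. Therefore $\sum_iz_i$ grows by at most $|U(t)|+k-1$ at step $t$. This sum starts at 0 and must reach $p\Lambda$, which proves (3.2).

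A Gauss–Seidel sweep in the order $1,\ldots,p$ raises $\min_iz_i$ by at least $k$. Hence $W^*\le p\Lambda/k+p$.

Let $\sigma=1+(k-1)/p=k/\sqrt p$. Then $c_{ij}\ge\sigma+(\sigma-1)(j-i)$ for all $i,j$. Summing along paths shows that $t$ Jacobi steps give $z_i\ge\sigma t-(k-1)$. Hence $T^*\le\Lambda/\sigma+k$.

It follows that $W^*+(k-1)T^*\le2p\Lambda/k+3p$. Comparison with (3.2) gives the lower bound on $\Pi$, and Prop. 2.1 then gives the limit. **Q.E.D.**

The constant $(1+\sqrt p)/2$ cannot be lowered for linear mappings either. Let $A_{ij}=\alpha^{c_{ij}}$, where $\alpha=p^{-1/\eta}$ and $0<\eta<1$. On $\Re_+^p$, the mapping $x\mapsto Ax$ lies between the mappings (3.1) with parameters $\alpha$ and $\alpha^{1-\eta}$. So (3.2) still holds, and the bounds on $T^*$ and $W^*$ hold with $\Lambda/(1-\eta)$ in place of $\Lambda$. Thus $\liminf_{\epsilon\to0}\Pi\ge(1-\eta)k/2$.

These linear examples have a tiny spectral radius, and the bound is of order $\sqrt p$ only when $\epsilon$ is exponentially small. They leave open the case of practical interest, a slowly convergent linear iteration run to moderate accuracy.

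## 4. TIME VERSUS WORK: LINEAR ITERATIONS AT MODERATE ACCURACY.

Fix $\gamma\in(0,1/2]$ and put $\kappa=1/\gamma-2\ge0$. The letters $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change from line to line.

### 4.1. The matrices and their Gauss–Seidel iteration.

Let $S$ be the cyclic shift $(Sx)_i=x_{i-1}$, with indices modulo $p$, and let $M=I-S$. The eigenvalues of $M$ are 0 and numbers with positive real part. Powers of $M$ are taken with the principal branch. We consider $f(x)=\alpha Px$, where
$$P=I-M^\gamma=\sum_{d\ge1}\mu_dS^d,\qquad \mu_d=\frac{\sin\pi\gamma}{\pi}\int_0^1\xi^{\,d-1-\gamma}(1-\xi)^\gamma\,d\xi.\tag{4.1}$$
Here $M^\gamma$ is the periodic Grünwald–Letnikov fractional difference, and the $\mu_d$ are the Taylor coefficients of $1-(1-\xi)^\gamma$. They are positive, sum to 1, and satisfy $\mu_1=\gamma$ and $\mu_d\le Cd^{-1-\gamma}$. In particular, $P$ is doubly stochastic.

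Reducing $d$ modulo $p$, we can write $P=\sum_{d=1}^p\bar\mu_dS^d$. The distribution $\bar\mu$ has mean at most $\sum_d\mu_d\min\{d,p\}\le Cp^{1-\gamma}$.

**Assumption 4.1.** We have $\epsilon\le1/2$ and $\log(1/\alpha)\le p^{-\gamma}$.

This assumption implies $\Lambda\ge p^\gamma\log2$.

**Lemma 4.1.** Let Assumption 4.1 hold. Let $\nu$ be a probability distribution on $\{1,\ldots,p\}$ with mean at most $C_0p^{1-\gamma}$, where $C_0\ge1$. Then the Gauss–Seidel method for $\alpha\sum_d\nu_dS^d$, in the order $1,\ldots,p$, reaches $\epsilon$ in $O(C_0p^{-\gamma}\Lambda)$ sweeps.

**Proof.** Let $a_n$ be the value produced by the $n$th update, and let $a_n=1$ for $n\le0$. Then $a_n=\alpha\sum_d\nu_da_{n-d}$ for $n\geq 1$. Put $b=\log(1/\alpha)/(2C_0p^{1-\gamma})$. Since $bp\le1$,
$$\alpha\sum_d\nu_de^{bd}\le\alpha\Big(1+2b\sum_d d\nu_d\Big)\le\alpha\big(1+\log(1/\alpha)\big)\le1.$$
By induction, $a_n\le e^{-bn}$. So $p+\lceil2C_0p^{1-\gamma}\Lambda\rceil$ updates suffice. **Q.E.D.**

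### 4.2. An inequality valid for all executions.

Take any stochastic matrix $P$ and any execution of $x:=\alpha Px$. Define its *counting sequence* by $z(0)=0$ and
$$z_i(t+1)=1+(Pz(t))_i,\qquad i\in U(t),$$
with the other components unchanged. Induction on $t$ gives
$$z(t)\le z(t+1)\le\mathbf 1+Pz(t).\tag{4.2}$$
Induction and the convexity of $z\mapsto\alpha^z$ give $x_i(t)\ge\alpha^{z_i(t)}$. Hence an execution that reaches $\epsilon$ has $z(T)\ge\Lambda\mathbf 1$. Note also that $T^*=\lceil\Lambda\rceil$.

A Jacobi update raises a component of $z$ by 1. To save work, an execution must obtain a larger average gain per update. The next result shows how much time this costs.

**Proposition 4.1.** Let $P$ be given by (4.1). Let $z(0)=0,z(1),\ldots,z(T)$ be any sequence satisfying (4.2), with at most $W$ nonzero increments $z_i(t+1)-z_i(t)$. Let $Z=\langle z(T)\rangle>0$. If $1\le G\le pZ/W$, then
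$$\log\frac TZ\ \ge\ \kappa\log G+\frac{(\log G)^2}{\gamma\log p}-C.\tag{4.3}$$

Large gains require the updates to occur where the residual is concentrated. In the proof, we smooth both the updates and the residual. We then show that concentration gained at any length scale increases the relative entropy between the two. The total increase available is about $\log(T/Z)$.

**Proof.** We delete the steps at which $z$ does not change, which only decreases $T$. Put
$$\delta(t)=z(t+1)-z(t),\qquad r(t)=\mathbf 1-M^\gamma z(t).$$
Then $0\le\delta(t)\le r(t)$ and $r(t+1)=r(t)-\delta(t)+P\delta(t)\ge0$. Also $\langle r(t)\rangle=1$. In particular $\delta_i(t)\le p$, so $g=\log G$ lies in $[0,\log p]$.

We extend these functions to real times $t=n+s$, with $n$ an integer and $0\le s<1$, by
$$\delta(t)=\delta(n),\qquad r(t)=(1-s)r(n)+s\,r(n+1).$$
Then $\partial_tr=-M^\gamma\delta$ at noninteger times, and $r(t)\ge(1-s)\delta(t)$.

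For a vector function $F$ of time, write
$$[F]=\frac1Z\int_0^T\langle F(t)\rangle\,dt.$$
Products and logarithms of vectors are componentwise, and terms with a zero factor $\delta_i$ are zero. We have $[\delta]=1$ and $[r]=T/Z$, and
$$[\delta\log\delta]\ge g,\qquad[\delta\log r]\ge[\delta\log\delta]-1.\tag{4.4}$$
The first inequality holds because the numbers $\delta_i(n)/(pZ)$ form a probability distribution on at most $W$ points, whose entropy is at most $\log W$. The second holds because $\int_0^1\log(1-s)\,ds=-1$.

We now define the smoothing. Let $X_\theta$ be a random variable with the gamma density $v^{\theta-1}e^{-v}/\Gamma(\theta)$. For $u>0$, put $\sigma=\gamma^2u^{1/\gamma}$ and
$$Q(u)=E\exp(-\sigma M/X_\gamma),\qquad\tilde Q(u)=E\exp(-\sigma M/X_{1-\gamma}).$$
Since $e^{-sM}=\sum_{d\ge0}(e^{-s}s^d/d!)S^d$, both matrices are circulant and doubly stochastic, with positive entries. As $u\to\infty$, both tend to the matrix with all entries $1/p$. The next lemma is a standard identity of the extension method.

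**Lemma 4.2.** With $a=\gamma^{2\gamma-1}\Gamma(1-\gamma)/\Gamma(\gamma)$, and with primes denoting derivatives in $u$,
$$Q'=-aM^\gamma\tilde Q,\qquad\tilde Q'=-a^{-1}u^\kappa M^{1-\gamma}Q.$$

**Proof of Lemma 4.2.** For $0<\theta<1$, let
$$\phi_\theta(w)=Ee^{-w/X_\theta}=\frac1{\Gamma(\theta)}\int_0^\infty v^{\theta-1}e^{-v-w/v}\,dv.$$
For $w>0$, differentiating and substituting $v\mapsto w/v$ gives
$$\frac{d\phi_\theta}{dw}=-\frac{\Gamma(1-\theta)}{\Gamma(\theta)}\,w^{\theta-1}\phi_{1-\theta}(w).$$
By analyticity, this holds whenever $\mathrm{Re}\,w>0$. For a nonzero eigenvalue $\lambda$ of $M$, take $w=\sigma\lambda$, so that $dw/du=w/(\gamma u)$. The choices $\theta=\gamma$ and $\theta=1-\gamma$ give the two identities on the corresponding eigenvector. For $\lambda=0$, both sides vanish. **Q.E.D.**

Let $D(u,t)=Q(u)\delta(t)$ and $R(u,t)=\tilde Q(u)r(t)$. These functions are smooth in $u$. For $u$ in a compact subset of $(0,\infty)$, they are bounded and bounded away from zero, uniformly in $t$. We have $[D]=1$ and $[R]=T/Z$, and Lemma 4.2 gives
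$$D'=a\,\partial_tR,\qquad D''=u^\kappa MD,\qquad R''=u^\kappa MR+\frac\kappa uR'.\tag{4.5}$$
Define
$$H(u)=[D\log R],\qquad K(u)=[D\log(D/R)],\qquad m(u)=-[DR'/R].$$

**Lemma 4.3.** For $u>0$, we have $m\ge-H'$ and $K''\ge m^2+\kappa m/u$.

**Proof of Lemma 4.3.** We have $H'+m=[D'\log R]$. Recall that $\langle R\rangle=1$ at all times and that $R(u,0)=\mathbf 1$. By (4.5) and Jensen's inequality,
$$[D'\log R]=\frac aZ\int_0^T\partial_t\langle R\log R\rangle\,dt=\frac aZ\big\langle R(u,T)\log R(u,T)\big\rangle\ge0.$$
This proves the first claim.

Let $\psi(v,w)=v\log(v/w)$, a convex function, and let $\psi_1,\psi_2$ be its partial derivatives at $(D,R)$. Since $\psi_2=-D/R$, Eq. (4.5) gives
$$K''=\Big[D\Big(\frac{D'}D-\frac{R'}R\Big)^2\Big]+u^\kappa\big[\psi_1\,MD+\psi_2\,MR\big]+\frac{\kappa m}u.$$
Since $[D]=1$ and $[D']=0$, the Cauchy–Schwarz inequality shows that the first term is at least $[D'-DR'/R]^2=m^2$. By convexity, the $i$th component of $\psi_1MD+\psi_2MR$ is at least $\psi(D_i,R_i)-\psi(D_{i-1},R_{i-1})$. These differences sum to zero, so the second term is nonnegative. **Q.E.D.**

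**Lemma 4.4.**
(a) $H(u)\ge g-C(1+\log u)$ for $u\ge1$.
(b) $K(1)\le C$, and $K(u)\ge-\log(T/Z)$ for all $u$.
(c) $H(u)\le C$ for $u\ge p^\gamma$.

**Proof of Lemma 4.4.** (a) Write $Q(u)=\sum_{d\ge0}q_dS^d$ and $\tilde Q(u)=\sum_{d\ge0}\tilde q_dS^d$. Here $q$ and $\tilde q$ are Poisson distributions with the random means $\sigma/X_\gamma$ and $\sigma/X_{1-\gamma}$. The second mean has density $\sigma^{1-\gamma}s^{\gamma-2}e^{-\sigma/s}/\Gamma(1-\gamma)$, and $\sigma\ge\gamma^2$. For $s\in[d+1,d+2]$, Stirling's formula gives $e^{-s}s^d/d!\ge c/(d+1)$. Integrating over this interval, we obtain
$$\tilde q_d\ge c(d+1)^{-3}e^{-\sigma/(d+1)}.$$
A Poisson variable $Y$ with mean $s$ satisfies $E\log(1+Y)\le\log(1+s)$ and $E(1+Y)^{-1}\le1/s$. Hence
$$-\sum_dq_d\log\tilde q_d\le C+3E\log(1+\sigma/X_\gamma)+EX_\gamma\le C(1+\log u).$$
Now $D=\sum_dq_dS^d\delta$, and $R\ge\tilde q_dS^dr$ for every $d$. Using (4.4),
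$$H(u)\ge[\delta\log r]+\sum_dq_d\log\tilde q_d\ge[\delta\log\delta]-C(1+\log u).\tag{4.6}$$
Part (a) follows, since $[\delta\log\delta]\ge g$.

(b) Since $Q$ is doubly stochastic, $[D\log D]\le[\delta\log\delta]$. Together with (4.6), this gives $K(1)\le C$. The log-sum inequality gives $K\ge[D]\log([D]/[R])=-\log(T/Z)$.

(c) The density of $1/X_{1-\gamma}$ and its derivative vanish at 0 and at infinity, and its second derivative is integrable. Two integrations by parts give $|\phi_{1-\gamma}(w)|\le C|w|^{-2}$ for $\mathrm{Re}\,w>0$. The nonzero eigenvalues of $M$ have moduli
$$2\sin(\pi j/p)\ge4\min\{j,p-j\}/p,\qquad j=1,\ldots,p-1,$$
and $\sigma\ge\gamma^2p$. So the moduli of the eigenvalues of $\tilde Q(u)$ sum to at most $C$. By Fourier inversion, its entries are at most $C/p$. Thus $R\le C\mathbf 1$, which proves (c). **Q.E.D.**

We can now prove (4.3). As $u\to\infty$, $H(u)$ tends to 0 and $K(u)$ has a finite limit. By the mean value theorem on the intervals $[n,2n]$, there is a sequence of points $v\to\infty$ along which $vK'(v)\to0$. Along this sequence, Lemma 4.4(b) gives
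$$\int_1^v(u-1)K''\,du=(v-1)K'(v)+K(1)-K(v)\le\log\frac TZ+C+o(1).$$
By Lemma 4.3, the left side is at least
$$\kappa\int_1^v\Big(1-\frac1u\Big)m\,du+\int_1^v(u-1)m^2\,du.$$

For the first integral, we use $m\ge-H'$, integrate by parts, and apply Lemma 4.4(a):
$$\int_1^v\Big(1-\frac1u\Big)m\,du\ge-\Big(1-\frac1v\Big)H(v)+\int_1^v\frac{H(u)}{u^2}\,du\ge g-C-o(1).$$

For the second, we keep only the interval $J=[2,1+p^\gamma]$. Parts (a) and (c) of Lemma 4.4 give
$$\int_Jm\,du\ge H(2)-H(1+p^\gamma)\ge g-C.$$
Also $\int_Jdu/(u-1)=\gamma\log p$. By the Cauchy–Schwarz inequality and $0\le g\le\log p$,
$$\int_J(u-1)m^2\,du\ge\frac{\max\{g-C,0\}^2}{\gamma\log p}\ge\frac{g^2}{\gamma\log p}-\frac{2C}\gamma.$$
Combining these estimates and letting $v\to\infty$ proves (4.3). **Q.E.D.**

### 4.3. Comparison with the Jacobi and Gauss–Seidel methods.

**Proposition 4.2.** Let $f(x)=\alpha Px$, with $P$ given by (4.1), and let Assumption 4.1 hold. Then
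$$cp^{1-\gamma}\Lambda\le W^*\le Cp^{1-\gamma}\Lambda.$$
Every execution that reaches $\epsilon$ has the following properties, for any $B\ge1$.

(a) If $W\le BW^*$, then $T\ge cB^{-1/\gamma}p^{1-\gamma}T^*$.

(b) If $\gamma<1/2$ and $T\le BT^*$, then $W\ge cB^{-1/\kappa}p^\gamma W^*$.

(c) If $\gamma=2/5$, then $\max\{T/T^*,W/W^*\}\ge cp^{1/5}$.

**Proof.** Lemma 4.1 gives the upper bound on $W^*$, and we have $\Lambda\le T^*\le3\Lambda$. Let $G=p\Lambda/W$. The counting sequence has $Z\ge\Lambda$, so for $G\ge1$, Prop. 4.1 gives
$$T\ge c\,\Lambda\,G^{\,\kappa+\log G/(\gamma\log p)}.\tag{4.7}$$
Since $(\log G)^2/(\gamma\log p)\ge2\log G-\gamma\log p$, it follows that $T\ge c\Lambda p^{-\gamma}G^{1/\gamma}$. This also holds for $G<1$, because $T\ge\Lambda$. Equivalently,
$$T^\gamma W\ge c\,(p^{1-\gamma}\Lambda)^{1+\gamma}.\tag{4.8}$$
This proves (a). Applied to an execution of least work with $T\le W$, it also proves the lower bound on $W^*$.

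Under the hypotheses of (b), either $G<1$ or Eq. (4.7) gives $G^\kappa\le CB$. In both cases $W\ge cB^{-1/\kappa}p\Lambda$, which proves (b).

For (c), we have $\kappa=1/2$. If $G\le p^{1/5}$, then $W\ge p^{4/5}\Lambda\ge cp^{1/5}W^*$. If $G>p^{1/5}$, the exponent in (4.7) is at least 1, so $T\ge cp^{1/5}T^*$. **Q.E.D.**

Parts (a) and (b) are tight up to constants when $B$ is bounded. An execution whose work is within a constant factor of the minimum is at most a constant factor faster than the serial Gauss–Seidel method. For $\gamma<1/2$, an execution whose time is within a constant factor of the minimum does a constant fraction of the work of the Jacobi method.

Equation (4.8) also limits the benefit of $q$ processors. If $W\le qT$, the speedup $W^*/T$ over the best serial execution is $O(q^{1/(1+\gamma)})$.

For the intermediate range, let $h\ge2$ divide $p$, and update the residue classes modulo $h$ in cyclic order. The iterates remain $h$-periodic and follow the Gauss–Seidel method for the $h\times h$ matrix (4.1). By Lemma 4.1, $T\le Ch^{1-\gamma}\Lambda$ and $W\le Cph^{-\gamma}\Lambda$. If $p$ is a power of 2, taking $h$ near $p^\gamma$ gives $\Pi\le Cp^{\gamma(1-\gamma)}$. For $\gamma=2/5$ and such $p$, the overhead therefore lies between $cp^{0.2}$ and $Cp^{0.24}$.

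## 5. SPARSE ITERATIONS.

The matrices of Section 4 are dense. The parallel Gauss–Seidel methods discussed in [BT, Section 3.1] come from colorings of sparse dependency graphs, so one might hope that sparsity removes the conflict. It does not. In this section $\gamma=2/5$, and $N$ denotes the number of components.

**Proposition 5.1.** For infinitely many $N$, there is an $N\times N$ stochastic matrix $\hat P$, with at most two nonzero entries per row and a bipartite dependency graph, such that $f(x)=\alpha\hat Px$ satisfies
$$\Pi(f,\epsilon)\ge\frac{cN^{1/5}}{(\log N)^4}$$
for all $\epsilon\le1/2$ and all $\alpha\in[e^{-1/N},1)$.

**Proof.** Let $p=2^n$ be large. We first approximate $P$ by a short mixture of geometric shifts, using the familiar sum-of-exponentials technique for power-law kernels (see, e.g., [JZ]).

**Lemma 5.1.** There is a distribution $\nu$ on $\{1,\ldots,p\}$ with $\sum_d|\nu_d-\bar\mu_d|\le8p^{-5}$ that is a mixture of $O(n^2)$ distributions, each proportional to $\xi^{d-1}$ for some $\xi\in(0,1)$.

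**Proof of Lemma 5.1.** Summing (4.1) over residue classes gives $\bar\mu_d=\int_0^1\xi^{d-1}\omega(\xi)\,d\xi$, for a positive function $\omega$ with integral $\bar\mu_1\le1$. Cut $[0,1]$ at the points $1-2^{-j}$, $j=1,\ldots,n$.

For each piece, the concentric complex disc whose diameter is three times the length of the piece lies in $\{|\xi|\le1+1/p\}$. On this disc, $|\xi^{d-1}|\le e$ for $d\le p$. By Cauchy's estimates, the Taylor polynomial of degree $6n$ approximates $\xi^{d-1}$ on the piece within $2\cdot3^{-6n}\le2p^{-6}$.

On each piece, replace $\omega$ by its Gaussian quadrature rule with $6n$ nodes. The weights are positive, and the rule is exact for these polynomials. Each $\bar\mu_d$ therefore changes by at most $4p^{-6}$. Normalizing at most doubles the total error. **Q.E.D.**

Let $P_\nu=\sum_d\nu_dS^d$. We use the factorization
$$\sum_{d=1}^p\xi^{d-1}S^d=S\prod_{j=0}^{n-1}\big(I+\xi^{2^j}S^{2^j}\big).$$
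The matrix $\hat P$ is the transition matrix of a Markov chain on pairs $(i,v)$, where $i$ is a position modulo $p$ and $v$ is a vertex of a layered graph with a root. From the root, the chain moves as follows.

(i) It descends a tree with at most two children per vertex and all leaves at a common depth $O(\log n)$. This selects $\xi$ with its mixture probability and leaves $i$ unchanged.

(ii) It then makes one step for each $j=0,\ldots,n-1$. The step replaces $i$ by $i-2^j$ with probability $\xi^{2^j}/(1+\xi^{2^j})$, and otherwise keeps $i$. The vertex records only $\xi$ and the stage.

(iii) A last step replaces $i$ by $i-1$ and returns to the root.

We choose the depth of the tree so that the length $\ell$ of this cycle is even. The graph of $\hat P$ is then bipartite, and each row has at most two nonzero entries. The restriction of $\hat P^\ell$ to the root components is $P_\nu$. We have $N=pV$, where $\ell\le V\le Cn^3$.

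*A lower bound for all executions.* Let $\hat z(t)$ be the counting sequence of an execution that reaches $\epsilon$, and let $y(t)\in\Re^p$ consist of its root components. Applying (4.2) repeatedly gives $\hat z(t+1)\le\ell\mathbf 1+\hat P^\ell\hat z(t)$. Hence
$$y(t)\le y(t+1)\le\ell\mathbf 1+P_\nu y(t).$$
The vector $\ell\mathbf 1-(I-P_\nu)y(t)$ is nonnegative with mean $\ell$, so its normalized Fourier coefficients have modulus at most $\ell$. At nonzero frequencies, the eigenvalues of $I-P_\nu$ have real part at least $\nu_1(1-\cos(2\pi/p))\ge cp^{-2}$. It follows that $|y_i(t)-\langle y(t)\rangle|\le C\ell p^3$.

By Lemma 5.1, every component of $(P_\nu-P)y(t)$ is therefore at most $\ell$ when $p$ is large. Thus $z(t)=y(t)/(2\ell)$ satisfies (4.2) for the matrix $P$ of (4.1), and $Z\ge\Lambda/(2\ell)$. Either $W>p^{4/5}Z$, or Prop. 4.1 applies with $G=p^{1/5}$. We conclude that
$$W\ge p^{4/5}\Lambda/(2\ell)\qquad\text{or}\qquad T\ge cp^{1/5}\Lambda/\ell.\tag{5.1}$$

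*A serial execution.* Visit the positions $1,\ldots,p$ cyclically. At each position, update its $V$ components from the last layer back to the root. After the first sweep, the root values are at most 1, and from then on they follow the Gauss–Seidel recursion for $\alpha^\ell P_\nu$.

We have $\log(1/\alpha^\ell)\le\ell/N\le p^{-\gamma}$, and $\nu$ has mean at most $Cp^{1-\gamma}$. By Lemma 4.1, the root values reach $\epsilon$ in $O(p^{-\gamma}\Lambda/\ell)$ sweeps. After the first sweep, every other value computed is at most the largest of the $p$ preceding root values, so one more sweep suffices for all components. Hence
$$W^*\le CVp^{3/5}\Lambda/\ell.$$

Since $T^*=\lceil\Lambda\rceil$ and $\ell\le V$, Eq. (5.1) gives
$$\Pi\ge cp^{1/5}/V=cN^{1/5}V^{-6/5}\ge cN^{1/5}/(\log N)^4.$$
**Q.E.D.**

For the matrix $\hat P$, a red–black sweep takes only two time units. Even so, no ordering, coloring or asynchronous schedule comes within a polylogarithmic factor of both the least time and the least work. At a fixed tolerance $\epsilon\le1/2$, the worst-case overhead of a linear iteration satisfying Assumption 2.1 lies between $cp^{1/5}$ and $p^{1/2}$. Its exact exponent remains open.
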